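# The Exact Price of an Unknown Exponential Family in Structured Bandits and Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $K$-armed bandits, sub-sampling algorithms attain the Lai–Robbins bound without knowing which exponential family generates the rewards. We determine what becomes of this property in structured and contextual bandits, semi-bandits and episodic reinforcement learning, with finitely many decisions. A single algorithm attains the Graves–Lai constant of the true family, for all one-parameter exponential families at once. In general, however, this forces the finite-time regret to be exponential in the variance $\sigma^2$ of the rewards. We compute the trade-off exactly: when the regret bound may grow like $e^{\gamma\sigma^2}$, the optimal constant is the value of a Graves–Lai program with *clipped* alternatives. Under a sub-exponential dependence on the variance, not knowing the family costs nothing in Lipschitz, unimodal and matroid bandits. It can cancel the whole benefit of a linear structure, and it rules out logarithmic regret in a two-step Markov decision process.

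## 1 Introduction

In a stochastic bandit, a learner repeatedly picks one of $K$ arms, with unknown means $\mu_1,\dots,\mu_K$, and collects a random reward. Its regret $\mathcal R_T$ is the expected loss over $T$ rounds relative to the best mean $\mu_\star$. When the arms belong to a one-parameter exponential family with divergence $\mathrm{kl}$, Lai and Robbins [1] showed that uniformly efficient algorithms satisfy
$$\liminf_{T\to\infty}\frac{\mathcal R_T}{\log T}\ \ge\ c_{\rm LR}:=\sum_{k:\mu_k<\mu_\star}\frac{\mu_\star-\mu_k}{\mathrm{kl}(\mu_k,\mu_\star)}.$$
This constant depends on the family, but an optimal algorithm need not. Building on BESA [2], Chan [3] and Baudry, Kaufmann and Maillard [4] attain it by comparing each arm with sub-samples of the history of the most played arm (see also [5]). The conclusion of [4] proposes to carry this approach over to contextual bandits and reinforcement learning. We ask whether its guarantee, optimality without knowledge of the family, can be carried over by any algorithm.

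In such problems the benchmark is the Graves–Lai constant [6]. It is attained for a known family in structured and linear bandits [7, 8], and in general decision problems under covering conditions on the model [9, 10]. The class of all exponential families contains uncountably many mutually singular laws and is outside the scope of these results. Ramdas [11] recently characterized the unstructured models in which the classical bound is attainable. He also showed that tests valid at every sample size can be slower than asymptotically valid ones (see also [12]). On the negative side, a rare and very large reward makes a mean hard to certify [13]. This excludes logarithmic regret when the arms are arbitrary laws of unknown scale [14, 15]. By [3, 4], the obstruction disappears in $K$-armed bandits once the arms share an exponential family.

The usual lower bound suggests that it disappears in every problem: the optimal decision can be played for free, and the law of any of its rewards determines the family. We show that this prediction is correct only if the finite-time regret may depend very badly on the variance. We define constants $c_\gamma$, nonincreasing in $\gamma\in[0,\infty]$, where $c_\infty$ is the Graves–Lai constant of the true family. An algorithm with regret at most $e^{\gamma\sigma^2}T^{o(1)}$ must pay $c_\gamma\log T$ (Theorem 3.1), and one such algorithm pays no more, simultaneously for all families (Theorem 3.2). To our knowledge both statements are new, including the attainability of $c_\infty$.

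Section 2 presents the model and the algorithm, and Section 3 states the regret bounds. Section 4 reduces them to four lemmas, which are proved in the appendix. Section 5 computes the price of an unknown family in examples.

## 2 The Leader-versus-Rivals Algorithm

We write $[K]=\{1,\dots,K\}$ and $[x]_a^b=\min(\max(x,a),b)$.

**Exponential families.** A *family* $\mathcal F$ is given by a measure $Q$ on $\mathbb R$, not concentrated at one point, such that
$$\Theta=\Big\{\theta: Z(\theta):=\int e^{\theta y}Q(dy)<\infty\Big\}$$
is a nonempty open interval. Its members are the laws $e^{\theta y}Q(dy)/Z(\theta)$, which are mutually equivalent and stochastically increasing in $\theta$. The mean $Z'/Z$ is smooth, has positive derivative, and maps $\Theta$ onto an open interval $J$. We denote its inverse by $\theta(\cdot)$, and the divergence between the members of means $x,y$ by $\mathrm{kl}(x,y)$.

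**Decision problems.** There are $K$ arms and a finite set $\Pi$ of at least two decisions. A *parameter* $\omega=(p,\mu)$ consists of a vector $\mu\in\mathbb R^K$ and, for each $\pi\in\Pi$, a law $p_\pi$ on the nonempty subsets of $[K]$. The learner knows a set $\mathcal M$ of possible parameters and knows nothing about the family. An *instance* is a pair $\nu=(\mathcal F,\omega)$ with $\omega\in\mathcal M$ and $\mu\in J^K$. Arm $k$ then has the law $\nu_k\in\mathcal F$ of mean $\mu_k$.

When $\pi$ is played, a set $S\sim p_\pi$ is drawn. The learner observes $S$ and independent rewards $Y_k\sim\nu_k$ for $k\in S$, and gains their sum. Let $P_\pi$ be the law of this observation, $q_\pi(k)=p_\pi(k\in S)$, and $N_\pi(T)$ the number of plays of $\pi$. We set
$$V_\pi=\sum_k q_\pi(k)\mu_k,\qquad \Delta_\pi=\max_{\pi'}V_{\pi'}-V_\pi,\qquad \mathcal R_T(\nu)=\sum_\pi\Delta_\pi\,\mathbb E[N_\pi(T)].$$
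For two instances, the chain rule gives
$$\mathrm{KL}(P_\pi,P'_\pi)=\mathrm{KL}(p_\pi,p'_\pi)+\sum_kq_\pi(k)\,\mathrm{KL}(\nu_k,\nu'_k).\tag{1}$$
The scale of an instance is $s(\nu)=\max_k\int y^2\,\nu_k(dy)$. For fixed $\omega$, this is the largest variance up to a bounded term.

**Particular instances.**

- In a *structured bandit*, $\Pi=[K]$, $S=\{\pi\}$, and $\mathcal M$ constrains the means.
- In a *semi-bandit*, decisions are subsets of $[K]$ and $S=\pi$.
- In an *episodic Markov decision process* (MDP), arms are triples (step, state, action), decisions are deterministic Markov policies, and $S$ is the trajectory of one episode. The transitions may be unknown.
- A *contextual bandit* with finitely many contexts is an MDP with one step.

**Rivals.** The algorithm $\mathrm{LVR}(\gamma)$ runs in epochs $j=1,2,\dots$ Epoch $j$ starts with $\lceil e^j\rceil$ plays of a *leader* $\ell_j\in\Pi$, whose observations have empirical law $\hat P^{\rm lead}_j$. Let
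$$\rho_j=je^{-j/2},\qquad \Gamma_j=\tfrac1j\mathbb Z\cap[-e^j,e^j].$$
Let $\mathcal E_j$ consist of the events $\{S=A\}$, $\{k\in S,Y_k>y\}$ and $\{k\in S,Y_k<y\}$, for $A\subset[K]$, $k\in[K]$ and $y\in\Gamma_j$. A *rival* is an instance $\nu'$, with any family, in which $\ell_j$ is not optimal and
$$\Big|\sqrt{\hat P_j^{\rm lead}(E)}-\sqrt{P'_{\ell_j}(E)}\Big|<2\rho_j\qquad\text{for all }E\in\mathcal E_j.$$

**Evidence against the rivals.** Observations lie in the compact space $([-\infty,\infty]\cup\{\bot\})^K$, where the isolated point $\bot$ marks an unobserved arm. Fix a sequence $(f_i)$ that is dense among the continuous functions on this space, with $f_1=0$ and $\|f_i\|_\infty\le i$. With $r_j=\lceil\log(j+1)\rceil$, put
$$D_j(P,P')=\max_{i\le r_j}\Big(\int f_i\,dP-\log\int e^{f_i}dP'\Big).$$
By the Donsker–Varadhan formula [16, Lemma 1.4.3], the supremum over all $i$ is $\mathrm{KL}(P,P')$. In particular $0\le D_j\le \mathrm{KL}$.

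The algorithm keeps a separate record of its *exploration* plays. Let $M_\pi$ be their current number for decision $\pi$, $\hat P_\pi$ their empirical law, and $\hat V_\pi$ their average gain. For a vector $n\ge0$, define
$$\hat G_j(n)=\min\Big\{2,\ \inf_{\nu'\text{ rival}}\Big(\sum_{\pi\ne\ell_j}n_\pi D_j(\hat P_\pi,P'_\pi)+\frac{\varphi(s(\nu'))}{j}\Big)\Big\}.$$
The penalty is $\varphi(s)=\gamma s$ if $0<\gamma<\infty$, $\varphi(s)=\sqrt s$ if $\gamma=0$, and $\varphi(s)=s^2$ if $\gamma=\infty$. The quantity $\hat G_j(n)$ is nondecreasing in $n$. It is measurable, being an upper semicontinuous function of finitely many empirical averages.

> **Algorithm 1: $\mathrm{LVR}(\gamma)$.** Explore each decision once, choose any $\ell_1$, and set $U=0$. For $j=1,2,\dots$:
>
> 1. **Exploit.** Play $\ell_j$ for $\lceil e^j\rceil$ rounds.
> 2. **Plan.** Among the $n\in\{\frac1j,\frac2j,\dots,j\}^{\Pi\setminus\{\ell_j\}}$ with $\hat G_j(n)\ge1$, let $n^j$ minimize $\sum_\pi n_\pi(\hat V_{\ell_j}-\hat V_\pi)$. Take $n^j=0$ if there is none, and set $n^j_{\ell_j}=0$. Explore each $\pi$ until $M_\pi=\big\lceil\sqrt{j+1}+\sum_{i\le j}n^i_\pi\big\rceil+U$.
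> 3. **Duel.** The leader wins as soon as $\hat G_j(M/j)\ge1+j^{-1/2}$. Until then, and at most $j$ times, explore every decision once, increase $U$ by one, and test again.
> 4. **Update.** If the leader has won, set $\ell_{j+1}=\ell_j$. Otherwise *restart*: play each decision in $j^2$ fresh groups of $j^3$ rounds, and let $\ell_{j+1}$ have the largest median of group averages.

**A variant for structured bandits.** For structured bandits and $\gamma=0$, we also consider a variant that uses $\varphi(s)=6\log(1+s)$ and restarts with a race. In the race, all active arms are sampled in turn, for at most $\lceil e^j\rceil$ passes or until one arm remains. After pass $m$, let $\hat H_k$ be the empirical distribution function of the $m$ fresh rewards of arm $k$. Arms are removed one at a time, $k$ being removed if $\sup_y(\hat H_k-\hat H_{k'})(y)>2j/\sqrt m$ for some active $k'$. Any survivor becomes the leader.

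**Links with existing algorithms.** Using the leader's history in place of a known family is the idea of [2, 3, 4]. Planning by an optimization problem, testing, and falling back on a safe procedure follows [6, 8, 9]. The new ingredients are the description of the leader's tails down to probability about $e^{-j}$, and the penalty on the scale. LVR establishes what is attainable, and we do not claim that it is computationally efficient.

## 3 Matching Regret Bounds

We classify algorithms by how their guarantee depends on the scale.

**Definition ($\gamma$-efficiency).** For $\gamma\in[0,\infty)$, an algorithm is *$\gamma$-efficient* if, for every $\omega\in\mathcal M$ and $\varepsilon>0$, there is a constant $C(\omega,\varepsilon)$ such that
$$\mathcal R_T(\nu)\le C(\omega,\varepsilon)\,e^{(\gamma+\varepsilon)s(\nu)}\,T^{\varepsilon}\tag{2}$$
for all $T$ and all instances $\nu$ with parameter $\omega$. It is *$\infty$-efficient* if $\mathcal R_T(\nu)=o(T^\varepsilon)$ for every instance and every $\varepsilon>0$.

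The last notion is the usual uniform efficiency. Any bound that is polynomial in the variance and in $\log T$ implies $0$-efficiency, whatever its dependence on the means.

Fix an instance $\nu=(\mathcal F,\omega)$ with a unique optimal decision $\pi^\star$. Let $O=\{k:q_{\pi^\star}(k)>0\}$ be the set of arms observed for free, and let $m^-$ and $m^+$ be their smallest and largest means. The set of alternatives is
$$\mathrm{Alt}(\omega)=\big\{(p',\lambda)\in\mathcal M:\ p'_{\pi^\star}=p_{\pi^\star},\ \ \lambda_k=\mu_k\ \forall k\in O,\ \ \pi^\star\text{ is not optimal for }(p',\lambda)\big\}.$$

**Definition (clipped program).** A *clipped alternative* $\xi$ consists of $(p',\lambda)\in\mathrm{Alt}(\omega)$ and $a,b\in J$ with $a<m^-$ and $b>m^+$. We set
$$d_\pi(\xi)=\mathrm{KL}(p_\pi,p'_\pi)+\sum_kq_\pi(k)\,\mathrm{kl}\big(\mu_k,[\lambda_k]_a^b\big),$$
$$h(\xi)=\max_k\ \max\Big\{\frac{(\lambda_k-b)^+}{\theta(b)-\theta(m^+)},\ \frac{(a-\lambda_k)^+}{\theta(m^-)-\theta(a)}\Big\}.$$
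For an *allocation* $n\in(0,\infty)^{\Pi\setminus\{\pi^\star\}}$, and with the convention $\infty\cdot0=0$, let
$$G_\gamma(n)=\inf_\xi\Big(\sum_{\pi\neq\pi^\star} n_\pi d_\pi(\xi)+\gamma h(\xi)\Big),\qquad c_\gamma(\nu)=\inf\Big\{\sum_{\pi\ne\pi^\star} n_\pi\Delta_\pi:\ G_\gamma(n)\ge1\Big\}.$$

For $\gamma=\infty$ only the $\xi$ with $h(\xi)=0$ matter, and nothing is clipped. Thus $c_\infty(\nu)$ is the Graves–Lai constant of a learner who knows $\mathcal F$.

**Theorem 3.1 (Lower bound).** *Let $\gamma\in[0,\infty]$. On every instance with a unique optimal decision, every $\gamma$-efficient algorithm satisfies*
$$\liminf_{T\to\infty}\frac{\mathcal R_T(\nu)}{\log T}\ge c_\gamma(\nu).$$
*If instead (2) holds with $\gamma=0$ and with $T^{\alpha+\varepsilon}$ in place of $T^\varepsilon$, for some $\alpha\in(0,1)$, the lower limit is at least $(1-\alpha)c_0(\nu)$.*

The upper bound needs a condition on the parameter, and none on the family.

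**Definition (regular parameter).** The parameter $\omega$ is *regular* if:

1. it has a unique optimal decision $\pi^\star$;
2. every arm $k$ has $q_\pi(k)>0$ for some $\pi$;
3. whenever $\pi^\star$ is not optimal for $(p^j,\lambda^j)\in\mathcal M$, while $p^j_{\pi^\star}\to p_{\pi^\star}$ and $\lambda^j_k\to\mu_k$ for all $k\in O$, the distance from $(p^j,\lambda^j)$ to $\mathrm{Alt}(\omega)$ tends to zero.

Appendix F checks condition 3 for linear, Lipschitz and unimodal bandits, for semi-bandits, and for tabular MDPs with unknown transitions in which $\pi^\star$ visits every state.

**Theorem 3.2 (Upper bound).** *Let $\gamma\in[0,\infty]$. For all instances and all $T\ge2$, $\mathrm{LVR}(\gamma)$ satisfies*
$$\mathcal R_T(\nu)\le C(\omega)\big(e^{\varphi(s(\nu))}+(\log T)^6\big),$$
*so it is $\gamma$-efficient. If $\omega$ is regular and $\sup_nG_\gamma(n)\ne1$, then*
$$\lim_{T\to\infty}\frac{\mathcal R_T(\nu)}{\log T}=c_\gamma(\nu).$$
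*In structured bandits, the variant has the same limit with $\gamma=0$, and satisfies $\mathcal R_T(\nu)\le C(\omega)(1+s(\nu))^6(\log T)^3$.*

The condition $\sup_nG_\gamma(n)\neq1$ always holds for $\gamma\in\{0,\infty\}$, because $G_\gamma$ is then positively homogeneous. Otherwise $G_\gamma(n)=\gamma G_1(n/\gamma)$, so it excludes at most one value of $\gamma$ per instance.

**Corollary 3.3.** *For every family and every regular parameter, $\mathrm{LVR}(\infty)$ attains the Graves–Lai constant of a learner who knows the family.*

This extends the simultaneous optimality of [3, 4] to all the problems above. Its finite-time bound is uniform over instances of bounded scale. Theorem 3.1 shows what is lost when the scale is also unknown and a moderate dependence on it is required.

## 4 Sketch of Proof

After $T$ rounds, the arms in $O$ reveal the family only down to probability $1/T$. An atom of smaller mass at
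$$L=\frac{\log T}{\theta(b)-\theta(m^+)}$$
therefore goes unnoticed. For an arm with natural parameter close to $\theta(b)$, tilting can raise this mass to order $1/L$. This moves the mean by a constant at a vanishing cost in divergence, and adds a term of order $L$ to the variance. The first lemma, proved in Appendix A, makes this precise.

**Lemma 4.1 (hiding a change of mean).** *Let $\xi$ be a clipped alternative with no $\lambda_k$ equal to $a$ or $b$. For large $\tau$ there are instances $\nu^\tau$ with parameter $(p',\lambda)$ such that, as $\tau\to\infty$:*

1. *$\mathrm{KL}(\nu_k,\nu^\tau_k)\le\mathrm{kl}(\mu_k,[\lambda_k]_a^b)+O(1/\tau)$ for all $k$;*
2. *$\mathrm{KL}(\nu_k,\nu_k^\tau)=o(e^{-\tau})$ for $k\in O$;*
3. *$s(\nu^\tau)=(h(\xi)+o(1))\,\tau$.*

*If $h(\xi)=0$, one can take a fixed instance with family $\mathcal F$.*

The restriction on $\xi$ does not affect $G_\gamma$: slightly enlarging $[a,b]$ does not increase $h$, and changes $d_\pi$ continuously. Theorem 3.1 follows from a change of measure with $\tau=\log T$ (Appendix B).

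The main step of the upper bound is a converse, proved in Appendix C. It says that no deformation of the family, however complicated, is more confusing than adding two atoms.

**Lemma 4.2 (rivals are clipped alternatives).** *Let $\omega$ be regular. For infinitely many $j$, let $\nu^j$ be an instance in which $\pi^\star$ is not optimal, with $\varphi(s(\nu^j))\le2j$ and*
$$\Big|\sqrt{P^j_{\pi^\star}(E)}-\sqrt{P_{\pi^\star}(E)}\Big|\le3\rho_j\qquad\text{for all }E\in\mathcal E_j.$$
*Then, for every allocation $n$,*
$$\liminf_j\Big(\sum_{\pi\ne\pi^\star}n_\pi D_j(P_\pi,P^j_\pi)+\frac{\varphi(s(\nu^j))}j\Big)\ge G_\gamma(n).$$

The last two lemmas, proved in Appendices D and E, control the two sources of regret. They also apply to the variant. We write $s=s(\nu)$.

**Lemma 4.3 (wrong leaders).** *For every instance and every $j\ge\varphi(s)$,*
$$\mathbb P(\ell_{j+1}\text{ is not optimal})\le C(\omega)\,j^{-2}e^{\varphi(s)-j}.$$
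*For every $j$, the conditional expected regret of a restart is at most $C(\omega)j^5$, or $C(\omega)(1+s)^2j^2$ for the variant.*

**Lemma 4.4 (cost of exploration).** *If $\omega$ is regular and $\sup_nG_\gamma(n)>1$, the expected regret of Steps 2–4 in the first $N$ epochs is at most $(c_\gamma(\nu)+o(1))N$.*

**Proof of Theorem 3.2.** By Lemma 4.3, the expected regret of Step 1 over all epochs is at most
$$C(\omega)\sum_{j\le\varphi(s)+1}e^j+C(\omega)\sum_jj^{-2}e^{\varphi(s)}\le C'(\omega)e^{\varphi(s)}.$$
Steps 2–4 of epoch $j$ can start before round $T$ only if $j\le\log T$. Moreover $M_\pi\le5j^2$ throughout epoch $j$. Adding the cost of the restarts gives both finite-time bounds.

If $\sup_nG_\gamma(n)>1$, Lemma 4.4 gives $\limsup\mathcal R_T/\log T\le c_\gamma(\nu)$. If $\sup_nG_\gamma(n)<1$, this inequality is trivial because $c_\gamma(\nu)=\infty$. Theorem 3.1 gives the matching lower limit. ∎

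## 5 Examples

We compare $c_\infty$, the constant for a known family, with $c_0$, the constant for an unknown family under a sub-exponential dependence on the variance. Three behaviors occur.

| Problem | $c_\infty$ | $c_0$ |
|---|---|---|
| Unstructured, Lipschitz, unimodal, matroid, tabular contextual | Graves–Lai constant | equal to $c_\infty$ |
| Gaussian linear bandit below | $2$ | $2+2/\eta$ |
| Gaussian two-step MDP below | $4$ | $\infty$ |

**Problems decided by comparisons.** We first identify where the guarantee of [3, 4] extends at no cost.

**Proposition 5.1.** *Consider a structured bandit, a contextual bandit, or a semi-bandit whose decisions are the bases of a matroid. If $\mathcal M$ is stable under clipping all the means to a common interval, then $c_\gamma=c_\infty$ for all $\gamma$.*

*Proof.* Let $\xi$ be a clipped alternative. In these problems, $\pi^\star$ is suboptimal exactly when some arm $o\in O$ can be exchanged for an arm $k$ with $\lambda_k>\lambda_o$. Since $a<\lambda_o<b$, clipping preserves this inequality. Hence $(p',[\lambda]_a^b)\in\mathrm{Alt}(\omega)$. This gives a clipped alternative with the same $d_\pi$ and with $h=0$, so $G_0=G_\infty$. ∎

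Lipschitz vectors and weakly unimodal vectors are both stable under clipping.

**Linear bandits.** In any structured bandit, $c_0\le c_{\rm LR}$. Indeed, every clipped alternative has an arm with $[\lambda_k]_a^b>\mu_\star$, so the allocation $n_k=1/\mathrm{kl}(\mu_k,\mu_\star)$ is feasible. A modification of the example of [8] shows that equality can hold even when the structure is very informative.

**Proposition 5.2.** *Take the features $(1,0)$, $(0,-1)$, $(1-\eta,\eta)$ with $0<\eta<1$, the regression vector $(1,0)$, and Gaussian rewards of variance one. Then*
$$c_\infty=2,\qquad c_0=c_{\rm LR}=2+2/\eta,\qquad c_\gamma\ge2(1-\gamma)/\eta\quad(0\le\gamma<1).$$

*Proof.* Here $\theta(x)=x$ and $\mu=(1,0,1-\eta)$. The alternatives are $\lambda=(1,-t,1-\eta+\eta t)$ with $|t|>1$. Without clipping, the constraint is $n_2+\eta^2n_3\ge2$ and the cost is $n_2+\eta n_3$. Hence $c_\infty=2$.

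Now take $b=2$. With $a=0$ and $t\downarrow1$, we get $d_2=0$, $d_3\to\eta^2/2$ and $h\to1$. This forces $n_3\ge2(1-\gamma)/\eta^2$. With $a=1-\eta$ and $t\uparrow-1$, we get $d_3=0$ and $d_2\to1/2$. For $\gamma=0$ this forces $n_2\ge2$. ∎

By the second part of Theorem 3.1, even a guarantee of order $\sqrt{sT}$ for all families forces a constant of at least $1+1/\eta$ on this Gaussian instance.

**Reinforcement learning.** When decisions add up several rewards, the optimal decision may avoid the arm with the largest mean. The price is then infinite.

**Proposition 5.3.** *Let $\pi^\star$ be unique. Suppose that an arm $k\notin O$ has strictly the largest mean, that some decision observes it, and that $(p,\mu+te_k)\in\mathcal M$ for all $t>0$, where $e_k$ is the $k$-th basis vector. Let $\delta=\min\{\Delta_\pi/q_\pi(k):q_\pi(k)>0\}$.*

1. *We have $c_\gamma(\nu)=\infty$ for all $\gamma<(\theta(\mu_k)-\theta(m^+))/\delta$.*
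2. *Suppose that an algorithm has regret at most $C(\omega')(1+s(\nu'))^rT^\alpha$ on every instance $\nu'=(\mathcal F',\omega')$, with $r>0$ and $\alpha<1$. Then $\mathcal R_T(\nu)=\Omega(T^{(1-\alpha)/r})$.*

*Proof.* Take $p'=p$, $\lambda=\mu+te_k$ with $t>\delta$, $b=\mu_k$, and $a<\min_l\mu_l$. Then every $d_\pi$ vanishes and $h=t/(\theta(\mu_k)-\theta(m^+))$. Letting $t\downarrow\delta$ proves the first claim.

For the second, fix $t$ and apply Lemma 4.1 with $\tau=\kappa T^{(1-\alpha)/r}$. If $\kappa$ is small and $T$ is large, the assumed bound shows that $\{N_{\pi^\star}(T)\ge T/2\}$ has probability at most $1/4$ under $\nu^\tau$. Its probability under $\nu$ tends to one. Inequality (3) of Appendix B then gives
$$\log2-o(1)\le o(Te^{-\tau})+O(1/\tau)\sum_{\pi\ne\pi^\star}\mathbb E_\nu[N_\pi(T)],$$
so $\mathcal R_T(\nu)=\Omega(\tau)$. ∎

For example, consider a choice between two deterministic routes of two steps. Let the rewards be Gaussian with variance one, with means $(1,1)$ on one route and $(2,-1)$ on the other. The cheapest unclipped alternative raises both means of the second route by $1/2$, so $c_\infty=4$. However, $c_\gamma=\infty$ for every $\gamma<1$.

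## 6 Conclusion

Asymptotic optimality without knowledge of the exponential family extends from $K$-armed bandits to structured bandits, contextual bandits, semi-bandits and episodic reinforcement learning. Its cost in finite time is described exactly by the clipped program. The problems in which sub-sampling has been proved optimal are decided by comparisons between arms, and clipping preserves the comparisons that matter. Linear prediction and planning depend on the values of the means, and there an unknown family can be expensive.

Our upper bound does not cover tied optimal decisions, or the one critical value of $\gamma$ that an instance may have. Attaining $c_\gamma$ with a computationally efficient algorithm also remains open.

## Appendix A. Hiding a Change of Mean: Proof of Lemma 4.1

If $h(\xi)=0$, then $\lambda\in J^K$ and we keep the family $\mathcal F$. Otherwise, put
$$L_+=\frac{\tau}{\theta(b)-\theta(m^+)},\qquad L_-=\frac{\tau}{\theta(m^-)-\theta(a)},$$
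$$Q_\tau=Q+\frac{e^{-\theta(b)L_+}}{L_+}\,\delta_{L_+}+\frac{e^{\theta(a)L_-}}{L_-}\,\delta_{-L_-}.$$
The measure $Q_\tau$ defines a family with the same $\Theta$. Write $A(\theta)=e^{(\theta-\theta(b))L_+}$ and $B(\theta)=e^{(\theta(a)-\theta)L_-}$. The member with parameter $\theta$ is a mixture of the corresponding member of $\mathcal F$ and of the two atoms, with weights proportional to $Z(\theta)$, $A(\theta)/L_+$ and $B(\theta)/L_-$. Its mean is the continuous increasing function
$$m_\tau(\theta)=\frac{Z'(\theta)+A(\theta)-B(\theta)}{Z(\theta)+A(\theta)/L_++B(\theta)/L_-}.$$
We let $\nu^\tau_k$ be the member whose parameter $\theta_k^\tau$ solves $m_\tau(\theta)=\lambda_k$. The following cases show that this root exists for large $\tau$.

*Case $a<\lambda_k<b$.* For some $c>0$, both $A$ and $B$ are $O(e^{-c\tau})$, uniformly over $|\theta-\theta(\lambda_k)|\le1/\tau$. If $k\in O$, then $\lambda_k\in[m^-,m^+]$ and we can take $c=1$. On this interval $m_\tau=Z'/Z+O(e^{-c\tau})$. Since $Z'/Z$ has positive derivative, $\theta^\tau_k=\theta(\lambda_k)+O(e^{-c\tau})$. Both atoms have weight $O(e^{-c\tau}/\tau)$.

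*Case $\lambda_k>b$.* For each fixed $u\in\mathbb R$,
$$m_\tau\big(\theta(b)+u/L_+\big)\to b+e^u/Z(\theta(b)).$$
By monotonicity, $\theta_k^\tau=\theta(b)+u_\tau/L_+$ with $e^{u_\tau}/Z(\theta(b))\to\lambda_k-b$. The right atom has weight $(\lambda_k-b+o(1))/L_+$, and the left atom has exponentially small weight. The case $\lambda_k<a$ is symmetric.

Let $\beta_k$ be the total weight of the atoms, and let $y_k=(Z'/Z)(\theta^\tau_k)$. The law $\nu_k^\tau$ dominates $1-\beta_k$ times the member of $\mathcal F$ of mean $y_k$. Therefore
$$\mathrm{KL}(\nu_k,\nu_k^\tau)\le\mathrm{kl}(\mu_k,y_k)-\log(1-\beta_k).$$
This gives claim 1. For $k\in O$ the right side is $O(e^{-2\tau})+O(e^{-\tau}/\tau)$, which gives claim 2. Finally, the second moment of $\nu^\tau_k$ is $(\lambda_k-b)^+L_++(a-\lambda_k)^+L_-+o(\tau)$, which gives claim 3. ∎

## Appendix B. Lower Bound: Proof of Theorem 3.1

We use the change-of-measure inequality of [17]. For any event $E$ determined by the first $T$ rounds,
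$$\sum_\pi\mathbb E_\nu[N_\pi(T)]\,\mathrm{KL}(P_\pi,P'_\pi)\ \ge\ \mathbb P_\nu(E)\log\frac1{\mathbb P_{\nu'}(E)}-\log2.\tag{3}$$
We treat both statements together, with $\alpha=0$ in the first. We may assume that the lower limit is finite. Restrict $T$ to a sequence that attains it and along which $\mathbb E_\nu[N_\pi(T)]/\log T\to n_\pi$ for every $\pi\ne\pi^\star$.

Suppose first that $\gamma<\infty$. Take $\xi$ as in Lemma 4.1, with every $d_\pi(\xi)$ finite. Apply (3) with $\nu'=\nu^{\log T}$ and $E=\{N_{\pi^\star}(T)\ge T/2\}$.

By (1) and Lemma 4.1, the term of $\pi^\star$ on the left is $o(1)$. The other terms sum to at most $(\sum_\pi n_\pi d_\pi(\xi)+o(1))\log T$.

On the right, $\mathbb P_\nu(E)\to1$. The gap $\Delta'>0$ of $\pi^\star$ under $(p',\lambda)$ does not depend on $T$, and neither does the constant in (2). Hence
$$\mathbb P_{\nu'}(E)\le\frac{2\mathcal R_T(\nu')}{T\Delta'}\le T^{\alpha-1+\varepsilon+(\gamma+\varepsilon)h(\xi)+o(1)}.$$
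Dividing (3) by $\log T$ and letting $T\to\infty$, then $\varepsilon\to0$, gives
$$\sum_{\pi\ne\pi^\star}n_\pi d_\pi(\xi)+\gamma h(\xi)\ge1-\alpha.$$
For $\gamma=\infty$ we only need $h(\xi)=0$. The instance $\nu'$ is then fixed, and uniform efficiency gives the same inequality.

Now add $\delta>0$ to every coordinate of $n$. The inequality then also holds when some $d_\pi(\xi)$ is infinite, so $G_\gamma(n+\delta\mathbf 1)\ge1-\alpha$. Letting $\delta\to0$ proves the theorem, using the homogeneity of $G_0$ for the second statement. ∎

## Appendix C. Rivals are Clipped Alternatives: Proof of Lemma 4.2

Let $(p^j,\lambda^j)$ be the parameter of $\nu^j$, and let $s_j=s(\nu^j)$. We restrict to a subsequence attaining the lower limit, which we may assume finite, and we extract further subsequences freely.

The bound $\varphi(s_j)\le2j$ gives $s_j\le e^{j/3}$ for large $j$, for each of our penalties. It also gives $s_j=O(j)$ if $\gamma>0$, and $s_j=o(j)$ if $\gamma=\infty$.

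**Step 1: the arms observed for free.** For $E\in\mathcal E_j$, the hypothesis implies
$$|P^j_{\pi^\star}(E)-P_{\pi^\star}(E)|\le6\rho_j,\qquad P^j_{\pi^\star}(E)\le2P_{\pi^\star}(E)+18\rho_j^2.$$
Hence $p^j_{\pi^\star}=p_{\pi^\star}+O(\rho_j)$. For $k\in O$, $y\in\Gamma_j$ and large $j$, dividing by the probability of observing $k$ gives
$$|\nu^j_k(Y>y)-\nu_k(Y>y)|\le C\rho_j,\qquad \nu_k^j(Y>y)\le C\big(\nu_k(Y>y)+\rho_j^2\big).\tag{4}$$
The same holds for $\{Y<y\}$. In particular $\nu^j_k\to\nu_k$ weakly.

Let $R=\lceil e^{2j/5}\rceil$. The mean of $[Y]_{-R}^R$ equals $-R+\int_{-R}^R\mathbb P(Y>y)\,dy$, and this integral is within $1/j$ of its Riemann sum on $\Gamma_j$. So, for $k\in O$,
$$|\lambda^j_k-\mu_k|\le2CR\rho_j+\frac2j+\frac{s_j+s(\nu)}R\longrightarrow0.$$
By regularity, there are $(\tilde p^j,\tilde\lambda^j)\in\mathrm{Alt}(\omega)$ whose distance to $(p^j,\lambda^j)$ tends to zero.

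**Step 2: the limits come from the true family.** We may assume that $p^j\to p'$, and that each $\nu_k^j$ converges weakly to a law $\bar\nu_k$ on $[-\infty,\infty]$. Then $P^j_\pi$ converges weakly to the observation law $\bar P_\pi$ built from $p'_\pi$ and the $\bar\nu_k$. Passing to the limit for each fixed $f_i$, and then taking the supremum over $i$, gives
$$\liminf_jD_j(P_\pi,P_\pi^j)\ge\mathrm{KL}(P_\pi,\bar P_\pi)=\mathrm{KL}(p_\pi,p'_\pi)+\sum_kq_\pi(k)\,\mathrm{KL}(\nu_k,\bar\nu_k).\tag{5}$$
This is finite for $\pi\ne\pi^\star$. Every $k\notin O$ is observed by such a decision, and $\bar\nu_k=\nu_k$ for $k\in O$. Thus $\nu_k\ll\bar\nu_k$ for all $k$.

Fix $o\in O$ with $\mu_o=m^+$. The arms of $\nu^j$ share a family, so
$$\nu_k^j(dy)=w_k^j\,e^{u_k^jy}\,\nu_o^j(dy)$$
for some $w_k^j>0$ and $u^j_k\in\mathbb R$. Choose bounded open intervals $I_1<I_2$ at distance $g>0$, both charged by $\nu_o$. If $u^j_k\to+\infty$ along a subsequence, then
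$$\nu_k^j(I_1)\le\frac{\nu_k^j(I_1)}{\nu_k^j(I_2)}\le\frac{e^{-gu_k^j}}{\nu_o^j(I_2)}\longrightarrow0.$$
This gives $\bar\nu_k(I_1)=0$, contradicting $\nu_k\ll\bar\nu_k$. The limit $-\infty$ is excluded in the same way. So $u_k^j$ is bounded, and then so is $w_k^j$, because $\nu^j_k(I_1)\le1$. Let $u_k$ and $w_k$ be their limits.

Testing against compactly supported continuous functions shows that the restriction of $\bar\nu_k$ to $\mathbb R$ is $w_ke^{u_ky}\nu_o(dy)$. This measure is finite and nonzero. It therefore equals $z_k\in(0,1]$ times a member of $\mathcal F$, whose mean we call $x_k$. We have
$$w_k>0,\qquad u_k=\theta(x_k)-\theta(m^+),\qquad \mathrm{KL}(\nu_k,\bar\nu_k)\ge\mathrm{kl}(\mu_k,x_k).\tag{6}$$
Put $a_0=\min_kx_k$ and $b_0=\max_kx_k$. Since $x_k=\mu_k$ on $O$, we have $a_0\le m^-$ and $b_0\ge m^+$.

**Step 3: only extreme arms can hide part of their mean.** We start with an observation. Suppose that $L_j\to\infty$ (the value $+\infty$ is allowed), that $\nu^j_k(Y>L_j)\to0$, and that $\int_{0<y\le L_j}e^{\delta y}d\nu_k^j$ is eventually bounded for some $\delta>0$. Then
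$$\limsup_j\int_{y\le L_j}y\,d\nu_k^j\le x_k.\tag{7}$$
Indeed, $\bar\nu_k$ has no mass at $+\infty$. The positive parts converge by uniform integrability, and Fatou's lemma applies to the negative parts. The upper limit is thus at most $\int y\,d\bar\nu_k$, which is $x_k$ if $z_k=1$ and $-\infty$ otherwise.

Suppose that $x_k<b_0$, and pick $l$ with $x_l=b_0$. Then $u_l>u_k$, and
$$\int e^{(u^j_l-u^j_k)y}\,d\nu_k^j=w_k^j/w_l^j$$
is bounded. By (7) with $L_j=\infty$, we get $\limsup_j\lambda_k^j\le x_k$. Symmetrically, $x_k>a_0$ implies $\liminf_j\lambda^j_k\ge x_k$. In all cases,
$$[\lambda_k^j]_{a_0}^{b_0}\longrightarrow x_k.\tag{8}$$

**Step 4: the hidden part needs a large variance.** Fix $a,b\in J$ with $a<a_0$ and $b>b_0$. Let $\xi_j$ be the clipped alternative formed by $(\tilde p^j,\tilde\lambda^j)$, $a$ and $b$. We claim that, for large $j$,
$$\gamma h(\xi_j)\le\varphi(s_j)/j.\tag{9}$$
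This is trivial for $\gamma=0$, so let $\gamma>0$. Put $L_j=j/(\theta(b)-\theta(m^+))$, and choose $u$ with
$$0\le\theta(b_0)-\theta(m^+)<u<\theta(b)-\theta(m^+).$$
By the second inequality in (4),
$$\int_{0<y\le L_j}e^{uy}d\nu_o^j\le1+C\int_0^\infty ue^{uy}\,\nu_o(Y>y-1)\,dy+C\rho_j^2e^{uL_j}.$$
The integral on the right is finite because $\theta(m^+)+u\in\Theta$. The last term tends to zero because $uL_j/j$ is a constant smaller than one.

Since $u>u_k$ and $w_k^j$ is bounded, the exponential moment required for (7) is bounded for every $k$, with $\delta=(u-u_k)/2$. Also $\nu_k^j(Y>L_j)\le s_j/L_j^2\to0$, and $\int_{y>L_j}y\,d\nu^j_k\le s_j/L_j$. Hence
$$\tilde\lambda_k^j\le b_0+o(1)+s_j/L_j.$$
For large $j$ this yields
$$\frac{(\tilde\lambda^j_k-b)^+}{\theta(b)-\theta(m^+)}\le\frac{s_j}j.$$
If $\gamma=\infty$, then $s_j/L_j\to0$ and the left side is eventually zero. The mirror argument, based on an arm of $O$ with mean $m^-$, treats $(a-\tilde\lambda^j_k)^+$. This proves (9).

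**Step 5: conclusion.** By definition,
$$G_\gamma(n)\le\sum_{\pi\ne\pi^\star}n_\pi d_\pi(\xi_j)+\gamma h(\xi_j).$$
We have $\mathrm{KL}(p_\pi,\tilde p^j_\pi)\to\mathrm{KL}(p_\pi,p'_\pi)$. By (8), $[\tilde\lambda_k^j]_a^b$ is within $\max(b-b_0,a_0-a)+o(1)$ of $x_k$. Combining (5), (6) and (9), we find that $G_\gamma(n)$ is at most the lower limit in the lemma, plus an error that vanishes as $a\uparrow a_0$ and $b\downarrow b_0$, by continuity of $\mathrm{kl}$. ∎

## Appendix D. Wrong Leaders: Proof of Lemma 4.3

Constants in this appendix do not depend on the family. We may assume that some decision is suboptimal, and we let $\Delta$ be the smallest positive gap. Exploration observations are read from independent i.i.d. sequences, one for each decision.

**The leader's history.** Let $\mathcal B_j$ be the event that
$$\Big|\sqrt{\hat P^{\rm lead}_j(E)}-\sqrt{P_{\ell_j}(E)}\Big|\le\rho_j\qquad\text{for all }E\in\mathcal E_j.$$
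The divergence between Bernoulli laws of means $x$ and $y$ is at least $(\sqrt x-\sqrt y)^2$. Chernoff's bound therefore gives
$$\mathbb P(\mathcal B_j^c)\le2|\mathcal E_j|e^{-j^2}\le Ce^{-2j}.$$

**The duel.** On $\mathcal B_j$, if $\ell_j$ is not optimal, the true instance is a rival. A win then requires
$$\sum_\pi M_\pi D_j(\hat P_\pi,P_\pi)\ge j+\sqrt j-\varphi(s).$$
For fixed counts $M_\pi$ and fixed indices $i_\pi$, the variable
$$\exp\Big(\sum_\pi M_\pi\Big(\int f_{i_\pi}d\hat P_\pi-\log\int e^{f_{i_\pi}}dP_\pi\Big)\Big)$$
has expectation one. We apply Markov's inequality and a union bound over $M_\pi\le5j^2$ and $i_\pi\le r_j$. The probability of such a win is at most
$$(5j^2r_j)^{|\Pi|}e^{\varphi(s)-j-\sqrt j}\le Cj^{-2}e^{\varphi(s)-j}.$$
It remains to show that a restart errs with probability at most $Ce^{-2j}$ when $j\ge\varphi(s)$. We may assume that $j$ exceeds a constant.

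**The restart.** It takes $|\Pi|j^5$ rounds. We have $s\le j^2$, and a gain has second moment at most $K^2s$. By Chebyshev's inequality, each group average is within $\Delta/3$ of $V_\pi$ with probability at least $3/4$. By Hoeffding's inequality, all the medians are this accurate with probability at least $1-|\Pi|e^{-j^2/8}$. The new leader is then optimal.

**The race.** Let $H_k$ be the distribution function of $\nu_k$. For $m$ samples, the Dvoretzky–Kiefer–Wolfowitz inequality [18] states that $\mathbb P(\|\hat H_k-H_k\|_\infty>x)\le2e^{-2mx^2}$. Outside an event of probability $4Ke^{j-2j^2}$, all these distances are therefore at most $j/\sqrt m$ after every pass $m$. The exceptional event contributes $O(1)$ to the expected regret. Outside it, an optimal arm $k^\star$ is never removed, because $H_{k^\star}\le H_k$ for all $k$.

For a suboptimal $k$, let $d=\sup_y(H_k-H_{k^\star})(y)$. For any $R>0$,
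$$\Delta\le\int(H_k-H_{k^\star})\,dy\le2Rd+2s/R.$$
Taking $R=4s/\Delta$ gives $d\ge\Delta^2/(16s)$. So arm $k$ takes part in at most $1+(64js/\Delta^2)^2$ passes, which bounds the regret of the race. If $j\ge\varphi(s)$, then $s\le e^{j/6}$ and this number is below $e^j$ for large $j$. Only optimal arms then survive. ∎

## Appendix E. Cost of Exploration: Proof of Lemma 4.4

The instance is now fixed. Let $c=c_\gamma(\nu)$ and $\bar G=\min(2,G_\gamma)$. The function $\bar G$ is an infimum of affine functions with nonnegative coefficients and nonnegative constant terms. So it is nondecreasing, and
$$\bar G\Big(\sum_i t_i\,n^{(i)}\Big)\ge\sum_it_i\,\bar G(n^{(i)})\qquad\text{if }t_i>0,\ \sum_it_i\le1.\tag{10}$$
Fix $\varepsilon\in(0,1/4)$. Mixing a nearly optimal allocation with one for which $G_\gamma>1$, we obtain an allocation $n^\circ$ and $\kappa>0$ such that
$$\bar G(n^\circ)=1+\kappa,\qquad \sum_\pi n^\circ_\pi\Delta_\pi\le c+\varepsilon.$$

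**Good epochs.** Let $\mathcal G_j$ be the event that $\ell_j=\pi^\star$, that $\mathcal B_j$ holds, and that, for every $\pi$ and every $m\ge\sqrt j$, the first $m$ exploration observations of $\pi$ satisfy
$$\max_{i\le r_j}\Big|\int f_i\,d(\hat P_\pi-P_\pi)\Big|\le j^{-1/8},\qquad |\hat V_\pi-V_\pi|\le\varepsilon\Delta/2.$$
Gains have exponential moments because $\Theta$ is open. By Appendix D and the Hoeffding and Chernoff bounds, $\mathbb P(\mathcal G_j^c)$ decays faster than every power of $j$. So does $\mathbb P(\mathcal H_j^c)$, where $\mathcal H_j=\bigcap_{\sqrt j\le i\le j}\mathcal G_i$.

**Convergence of the evidence.** We claim that, for every fixed allocation $n$,
$$\hat G_j(n)=\bar G(n)+o(1)\quad\text{on }\mathcal G_j,\tag{11}$$
uniformly over the outcomes and over all evaluations in epoch $j$. Since $M_\pi\ge\sqrt j$, replacing $\hat P_\pi$ by $P_\pi$ changes $D_j$ by at most $j^{-1/8}$, whatever the rival.

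If the lower bound in (11) failed, there would be rivals $\nu^j$, for infinitely many $j$, whose scores stay below $\bar G(n)$ by a fixed amount. They would satisfy $\varphi(s(\nu^j))\le2j$ and, by $\mathcal B_j$, the other hypotheses of Lemma 4.2. This contradicts that lemma.

For the upper bound, apply Lemma 4.1 to $\xi$ with $\tau=j$. For every event $E$,
$$\Big|\sqrt{P^j_{\pi^\star}(E)}-\sqrt{P_{\pi^\star}(E)}\Big|^2\le\mathrm{KL}(P_{\pi^\star},P^j_{\pi^\star})=o(e^{-j}),$$
so the resulting instance is a rival for large $j$. Since $D_j\le\mathrm{KL}$, its score is at most $\sum_\pi n_\pi d_\pi(\xi)+\gamma h(\xi)+o(1)$. Taking the infimum over $\xi$ proves (11).

**The plans.** On $\mathcal G_j$, for large $j$, the vector $n^\circ$ rounded up to the grid of Step 2 is feasible by (11). The estimated gaps are within a factor $1\pm\varepsilon$ of the true ones. Hence
$$\sum_\pi n^j_\pi\Delta_\pi\le c':=\frac{1+\varepsilon}{1-\varepsilon}(c+2\varepsilon).\tag{12}$$
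Let $g^j$ be $n^j$ with its coordinates $\pi\neq\pi^\star$ rounded up to multiples of $\varepsilon$. By (12), $g^j$ belongs to a fixed finite set of allocations. As $\hat G_j(g^j)\ge1$ at the time of planning, (11) gives $\bar G(g^j)\ge1-o(1)$, uniformly on $\mathcal G_j$.

**The duels.** Fix $t\in(0,1)$ with $tn^\circ\le\varepsilon\mathbf 1$. On $\mathcal H_j$, let $v^j$ be the vector
$$\frac1j\sum_{\sqrt j\le i\le j}g^i+\varepsilon\mathbf 1$$
rounded up to multiples of $\varepsilon$. For large $j$, it also belongs to a fixed finite set. By monotonicity and (10),
$$\bar G(v^j)\ge\frac{1-t}j\sum_{\sqrt j\le i\le j}\bar G(g^i)+t\,\bar G(n^\circ)\ge1+t\kappa-o(1).$$
Whenever $U\ge3\varepsilon j$ during Step 3, we have $M_\pi/j\ge v^j_\pi$ for all $\pi\ne\pi^\star$. For large $j$, (11) then gives $\hat G_j(M/j)\ge1+j^{-1/2}$, and the leader wins.

Since $\lceil3\varepsilon j\rceil\le j$, there is no restart on $\mathcal H_j$ for large $j$. Moreover, the value $U_j$ of $U$ at the end of the epoch satisfies $U_j\le\max(U_{j-1},\lceil3\varepsilon j\rceil)$ on this event. In any epoch, $U_j\le U_{j-1}+j$. Therefore
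$$\mathbb E[U_N]\le3\varepsilon N+O(1)+\sum_jj\,\mathbb P(\mathcal H_j^c)=3\varepsilon N+O(1).$$

**Total cost.** By (12), and since $n_\pi^j\le j$, the plans cost at most $c'N+O(1)$ in expectation. The remaining plays of Step 2 cost $O(\sqrt N)$. The duels cost at most $3\varepsilon N\sum_\pi\Delta_\pi+O(1)$. By Lemma 4.3, the restarts cost $O(1)+O\big(\sum_jj^5\,\mathbb P(\mathcal H^c_j)\big)=O(1)$. Letting $\varepsilon\to0$ concludes the proof. ∎

## Appendix F. Regularity in Standard Models

Let $\pi^\star$ be unique, and let $(p^j,\lambda^j)$ be as in condition 3.

**Known $p$, means in a linear space $W$.** This covers linear bandits, linear contextual bandits with a known context law, semi-bandits, and MDPs with known transitions. Splitting the sequence into finitely many parts, we may assume that the same decision $\pi$ beats $\pi^\star$ for all $j$. The linear form $g=V_\pi-V_{\pi^\star}$ then satisfies $g(\lambda^j)>0>g(\mu)$.

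Let $W_0$ be the set of vectors of $W$ that vanish on $O$. A linear right inverse of the restriction to $O$ gives $\bar\lambda^j\in\mu+W_0$ with $\bar\lambda^j-\lambda^j\to0$. Then $\liminf g(\bar\lambda^j)\ge0>g(\mu)$, so some $w\in W_0$ has $g(w)>0$. Adding a suitable vanishing multiple of $w$ to $\bar\lambda^j$ gives an element of $\mathrm{Alt}(\omega)$.

**Structured bandits invariant under adding a constant.** This covers Lipschitz and unimodal bandits. It suffices to add $\mu_{\pi^\star}-\lambda^j_{\pi^\star}$ to all the means.

**Tabular MDPs with arbitrary transitions and means.** Assume that $\pi^\star$ visits every state of every step with positive probability. Then the initial law, and the transitions and means of the actions of $\pi^\star$, converge to their true values. Reset them to these values. This changes the parameter by $o(1)$, and also the value function of $\pi^\star$, which depends on nothing else.

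Before the reset, some other action had a positive advantage over $\pi^\star$, since otherwise $\pi^\star$ would satisfy the Bellman optimality equations. Raising the mean of that action by $o(1)$ keeps its advantage positive after the reset. Its state is visited by $\pi^\star$, so the resulting parameter belongs to $\mathrm{Alt}(\omega)$.
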